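# Weak factors behind moving betas: large-dimensional factor analysis of high-frequency data by local deflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies high-frequency factor models in which the loadings move and the factors differ in strength. A strong factor with moving betas creates spurious principal components. With $N$ assets, $M$ observations and Brownian betas, these hide factors of strength below $N/\sqrt M$ from the leading principal components on a window of any length. We propose local deflation, which estimates portfolio weights on a long window and regresses out their returns on very short blocks. We assume that each loading vector is mean-square Hölder of order $\alpha$ relative to its own size, and that the residuals are continuous martingales with bounded spot covariance. Let $\theta_1$ be the strength of the strongest factor. If all strengths are of larger order than $1+N/M+\theta_1M^{-2\alpha}$, the method recovers the number of factors and estimates the loading space at the minimax rate. For $\alpha\le1/2$ this boundary is optimal. If the residuals are independent of the loadings and factors, the optimal boundary for counting factors is instead $1+\sqrt{N/M}+\theta_1M^{-2\alpha}$. Feedback from returns to betas therefore changes what can be detected. A variant counts the continuous factors at the first boundary when systematic jumps have infinite activity and finite variation.

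**Keywords:** Systematic risk, High-frequency data, Time-varying loadings, Weak factors, Number of factors, Jumps, Minimax rates

**JEL classification:** C14, C38, C55, C58

## 1 Introduction

Two features of equity returns motivate high-frequency factor analysis. Exposures change quickly, so they should be measured over short horizons. The market factor is also much stronger than the others, so an estimator has to find weak factors next to a dominant one. Pelger (2015) stresses both points. He develops principal component analysis (PCA) for large panels of semimartingales and counts factors with a perturbed eigenvalue ratio. His theorems take the loadings to be constant and all factors to have strength of order $N$.

The two features interfere with each other. If market betas diffuse, the market factor alone produces additional eigenvalues of order $Nh$ per unit of time on a window of length $h$. The residuals produce eigenvalues of order $N/(Mh)$. No window brings both below $N/\sqrt M$. Yet in the sense of Chamberlain and Rothschild (1983), every diverging eigenvalue represents systematic risk. This paper asks whether the factors in between can be recovered, and where the real limit lies.

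They can be recovered by changing one step of PCA. Ordinary PCA finds the leading portfolio, regresses all returns on its return, and repeats on the residuals. We run the regression separately on blocks of a fixed number of observations. The block coefficients are inconsistent, but they absorb the movement of the betas. We call this *local deflation*. Under Assumption 1, whose main restriction is that loadings move in proportion to their size, we obtain four results.

First, local deflation recovers every factor whose strength is of larger order than

$$\rho=1+\frac NM+\frac{\theta_1}{M^{2\alpha}} .$$

Here $\theta_1$ is the largest strength and $\alpha$ is the smoothness of the loadings. For semimartingale loadings and $N=O(M)$, the level $\rho$ is bounded, so any diverging strength is enough. The loading space is estimated at the minimax rate for every profile of strengths above $\rho$. If the factors and their volatilities are continuous, all systematic spot eigenvalues are estimated with vanishing relative error.

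Second, for $\alpha\le1/2$ no method can detect a factor of strength $o(\rho)$ throughout the model class.

Third, if the residuals are independent of the loadings and factors, the boundary for counting factors is

$$\rho^\circ=1+\sqrt{\frac NM}+\frac{\theta_1}{M^{2\alpha}}$$

for every $\alpha\in(0,1]$. The gap between $\rho$ and $\rho^\circ$ is a leverage effect. Betas that react to idiosyncratic returns can conceal a factor that would otherwise be easy to detect.

Fourth, the continuous factors can be counted at the boundary $\rho$ when systematic jumps of finite variation are added. These jumps may have infinite activity and need not have a factor structure.

Our work connects two literatures. The first allows loadings to move but treats strong factors. It includes Kong (2017, 2018), Chen, Mykland and Zhang (2020) and Kong, Lin, Liu and Liu (2023) for high-frequency data, and Su and Wang (2017) and Pelger and Xiong (2022) for long horizons. Wu and Zhou (2020) allow weaker factors of a common strength. Breitung and Eickmeier (2011) show that changing loadings inflate the number of factors.

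The second literature treats weak factors with constant loadings; see Onatski (2012), Freyaldenhoven (2022), Bai and Ng (2023) and Fan, Yan and Zheng (2024). Lam and Yao (2012) remove strong factors before looking for weak ones. The level $\sqrt{N/M}$ is familiar from static problems (Cai and Zhang (2018)), where Zhou and Chen (2023) reach it up to logarithms for unequal strengths. We are not aware of earlier boundaries or minimax rates that account for the masking of weak factors by the moving loadings of strong ones.

Several ingredients are borrowed. Deflation goes back to Hotelling (1933), and the perturbed ratio is Pelger's. Fan and Liao (2022) use fixed portfolios as factor proxies. Jacod and Podolskij (2013) and Reiß and Winkelmann (2023) study the spot rank through short blocks in fixed dimension. Our jump filter adapts the random removal step of Xu, Caramanis and Mannor (2013).

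Sections 2 and 3 present the model and the estimator. Section 4 gives the consistency results and Section 5 treats the number of factors. Section 6 contains the lower bounds. Section 7 compares the method with local PCA and Section 8 concludes. The appendices contain the proofs.

## 2 Model Setup

The $N$-dimensional log-price is observed at the sampling times $j/M$, $j=0,\dots,M$, and follows

$$X_t=X_0+\int_0^t\Lambda_{s-}\Theta^{1/2}\,dF_s+e_t,\qquad t\in[0,1].$$

Here $F$ is a $K$-dimensional factor process, $\Lambda$ is an $N\times K$ process with columns of norm of order one, and $e$ is the residual. The matrix $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_K)$ contains the deterministic strengths $N\ge\theta_1\ge\dots\ge\theta_K>0$. We set $\theta_{K+1}=0$, and conditions on $\theta_K$ are void if $K=0$. Constant $\Lambda$ and $\Theta=NI_K$ give the usual model. The number $K$ is fixed, $N,M\to\infty$ jointly, and the processes and strengths may depend on $(N,M)$.

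We write $\Delta_jZ=Z_{j/M}-Z_{(j-1)/M}$, and $\mathbb E_{j-1}$ for the expectation conditional on time $(j-1)/M$. The spectral norm, Frobenius norm and $r$th singular value are $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_r$. If $Q$ has orthonormal columns, then $Q^\perp=I-QQ^\top$. The distance $d$ between two subspaces is the spectral distance between their projections. Finally, $a\asymp_pb$ means that $a/b$ and $b/a$ are $O_p(1)$.

## 3 Estimation Approach

Take a window of length $h$ that starts at a sampling time $t_0$. Collect its $n=Mh$ increments as the columns of an $N\times n$ matrix $Y$. Split the columns into $B=n/k$ consecutive blocks $Y_1,\dots,Y_B$ of length $k\ge K$. For $v\in\mathbb R^n$ with pieces $v_b\in\mathbb R^k$, let $P(v)$ be the block-diagonal matrix whose $b$th block projects on the span of $v_b$.

Start from $R^0=Y$. For $r=1,2,\dots$, let $u_r$ and $v_r$ be leading left and right singular vectors of $R^{r-1}$, and set

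$$\mu_r=\|R^{r-1}\|^2,\qquad \hat\lambda_r=\mu_r/h,\qquad R^r=R^{r-1}\big(I-P(v_r)\big).$$

If a residual matrix vanishes, we stop and set the remaining $\mu_r$ to zero.

The $\mu_r$ are nonincreasing. Since $u_i^\top R^r=0$ for $i\le r$, the $u_r$ are orthonormal. Moreover $R^r=Y(I-P^r)$, where the block $P^r_b$ projects on the span of the portfolio returns $Y_b^\top u_1,\dots,Y_b^\top u_r$. With a single block the procedure is PCA.

We estimate the loading space by the span of $U=(u_1,\dots,u_K)$ and the factor increments by $U^\top Y$.

## 4 Consistency Results

### 4.1 Assumptions on Stochastic Processes

Fix $\alpha\in(0,1]$ and a constant $L$.

**Assumption 1. Factor structure with moving loadings**

1. **Loadings.** $\Lambda$ is adapted and càdlàg. For all sampling times $s<t$,
$$\mathbb E\|\Lambda_s\|^2\le L,\qquad \mathbb E\,\sigma_K(\Lambda_s)^{-2}\le L,\qquad \mathbb E\sup_{s\le u\le t}\|\Lambda_u-\Lambda_s\|^2\le L(t-s)^{2\alpha}.$$
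2. **Factors.** $F=\int b_s\,ds+\tilde F$, where $\|b_s\|\le L$ and $\tilde F$ is a square integrable martingale with $d\langle\tilde F_r\rangle_t\le L\,dt$. If the $r$th loading column is constant in time, $\mathbb E_{j-1}(\Delta_j\tilde F_r)^2\le L/M$ is enough. For every unit vector $x$,
$$\mathbb E_{j-1}|x^\top\Delta_jF|\ge 1/(L\sqrt M).$$
3. **Residuals.** $e$ is a continuous martingale with $d\langle e\rangle_t\preceq LI_N\,dt$.

The Hölder condition holds with $\alpha=1/2$ if the entries of $\sqrt N\Lambda$ are Itô semimartingales with bounded drift and bounded spot variance. It excludes weak loadings that rotate at a diverging speed.

The lower bound in part 2 holds, for large $L$ and $M$, if the continuous part of $F$ has spot covariance bounded away from zero. This follows from the Burkholder–Davis–Gundy inequality with exponent $3/2$ and the Cauchy–Schwarz inequality. The factors may have jumps of any activity. Assumption 1 does not restrict the dependence between $\Lambda$, $F$ and $e$.

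**Assumption 2. Independence**

The residual process $e$ is independent of $(\Lambda,F)$.

Assumption 2 is imposed only where stated.

### 4.2 Consistency

The theory rests on a deterministic result. It plays the role of the Weyl and Davis–Kahan inequalities for a signal whose column space changes from block to block.

**Theorem 1. Perturbation bounds for local deflation**

*Let $Q$ be an $N\times m$ matrix with orthonormal columns.*

1. *If $m\ge1$, then $\mu_m\ge m^{-1}\sum_b\sigma_m^2(Q^\top Y_b)$.*
2. *Suppose that $\|Y-S\|\le\eta$ and that*
$$\|Q^\perp x\|\le\varepsilon\|Q^\top x\|\quad\text{for every $b$ and every $x$ in the column space of }S_b.\tag{1}$$
*Then every block-diagonal orthogonal projection $P$ satisfies*
$$\|Q^\perp Y(I-P)\|\le\varepsilon\sqrt m\,\big(\|Y(I-P)\|+\eta\big)+\eta.\tag{2}$$
*In particular, $\|Q^\perp u_r\|\le\varepsilon\sqrt m+(1+\varepsilon\sqrt m)\eta/\sqrt{\mu_r}$ whenever $\mu_r>0$.*
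3. *If in addition $\varepsilon\le1/(2m+2)$, then $\mu_{m+1}\le9(m+1)\eta^2$.*

The bound in part 3 does not involve the size of $S$. For PCA, the corresponding eigenvalue can be of order $\eta^2+\varepsilon^2\|S\|^2$.

Define the noise levels on a window of length $h$ by

$$\rho_h=1+\frac N{Mh}+\frac{\theta_1}{M^{2\alpha}},\qquad \rho_h^\circ=1+\sqrt{\frac N{Mh}}+\frac{\theta_1}{M^{2\alpha}}.$$

Theorems 2 to 5 take $h\to0$ and $Mh\to\infty$. The window may shrink arbitrarily slowly.

**Theorem 2. Eigenvalues, loadings and factors**

*Suppose Assumption 1 holds, $k\ge K$ is fixed and $\theta_K/\rho_h\to\infty$.*

1. *For $r\le K$ we have $\hat\lambda_r\asymp_p\theta_r$, while $\hat\lambda_{K+1}=O_p(\rho_h)$.*
2. *For $m\le K$, let $V_m$ be the span of the first $m$ columns of $\Lambda_{t_0}$. Then*
$$d^2\big(\mathrm{span}(u_1,\dots,u_m),V_m\big)=O_p\Big(h^{2\alpha}+\frac{\theta_{m+1}+\rho_h}{\theta_m}\Big).$$
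3. *Let $f_r\in\mathbb R^n$ contain the increments of the $r$th factor. Then*
$$\frac{\|(I-P^K)f_r\|^2}{\|f_r\|^2}=O_p\Big(\frac{\rho_h}{\theta_r}\Big).$$

Part 3 is informative for $k>K$. It says that the estimated factors explain each true factor with an $R^2$ tending to one, up to a rotation that changes across blocks.

If $\theta_K/\rho\to\infty$, the choice $h\asymp(N/(M\theta_K))^{1/(1+2\alpha)}$ is admissible. The squared error for the full loading space is then $O_p(\psi)$, where

$$\psi=\Big(\frac N{M\theta_K}\Big)^{\frac{2\alpha}{1+2\alpha}}+\frac{1+\theta_1M^{-2\alpha}}{\theta_K}.\tag{3}$$

Theorem 7 shows that this rate is optimal. For $\alpha\ge1/2$, the term containing $\theta_1$ is dominated by the first term. The stronger factors then have no effect on the rate.

Slowly growing blocks give the spot spectrum itself.

**Theorem 3. Spot eigenvalues and eigenvectors**

*Suppose Assumption 1 holds and $F$ is continuous with spot covariance $L^{-1}I\preceq c^F\preceq LI$. Suppose that $\sup_{t_0\le s\le t_0+h}\mathbb E\|c_s^F-c_{t_0}^F\|\to0$, that $k\to\infty$, and that $\theta_K/(k^{2\alpha}\rho_h)\to\infty$. Let $\lambda_1\ge\lambda_2\ge\dots$ and $u_1^*,u_2^*,\dots$ be the eigenvalues and unit eigenvectors of $\Lambda_{t_0}\Theta^{1/2}c^F_{t_0}\Theta^{1/2}\Lambda_{t_0}^\top$. Then*

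$$\hat\lambda_r/\lambda_r\xrightarrow{p}1\qquad\text{for }r\le K.$$

*If also $\lambda_r/\min_{i\ne r}|\lambda_i-\lambda_r|=O_p(1)$, then $|u_r^\top u_r^*|\xrightarrow{p}1$.*

**Remark 1.** Suppose $e$ may have jumps of norm at most $L$, with the same bound on $\langle e\rangle$. Then Theorems 2 to 5 hold with $\rho_h$ and $\rho_h^\circ$ multiplied by $h^{-1}\log^2(N+M)$. See Lemma B.1.

## 5 Estimating the Number of Factors

### 5.1 The Perturbed Ratio

We apply Pelger's perturbed ratio to the locally deflated eigenvalues. For a perturbation $g$ and a fixed $\gamma>0$, let

$$\hat K=\max\Big\{r\le k:\ \frac{\hat\lambda_r+g}{\hat\lambda_{r+1}+g}>1+\gamma\Big\},\qquad\max\emptyset=0.$$

When $N$ is much larger than $M$, it helps to avoid products of an increment with itself. Let $Z$ contain the increments of the next window of length $h$, and set $C^0=Y^\top Z$. With leading left and right singular vectors $x_r,y_r$ of $C^{r-1}$, define

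$$\hat\lambda_r^\circ=\|C^{r-1}\|/h,\qquad C^r=\big(I-P(x_r)\big)C^{r-1}\big(I-P(y_r)\big).$$

Let $\hat K^\circ$ be the perturbed ratio estimator based on the $\hat\lambda_r^\circ$.

**Theorem 4. Consistency for the number of factors**

*Suppose Assumption 1 holds, $k\ge K$ is fixed and $\theta_K/g\xrightarrow{p}\infty$.*

1. *If $g/\rho_h\xrightarrow{p}\infty$, then $\mathbb P(\hat K=K)\to1$.*
2. *If Assumption 2 holds and $g/\rho_h^\circ\xrightarrow{p}\infty$, then $\mathbb P(\hat K^\circ=K)\to1$.*

Suitable $h$ and $g$ exist whenever $\theta_K/\rho\to\infty$, respectively $\theta_K/\rho^\circ\to\infty$. For given $\alpha$, a feasible choice is $g=h^{-2}(1+N/M+\hat\lambda_1M^{-2\alpha})$, which works if $h^2\theta_K/\rho\to\infty$. For $\hat K^\circ$, use $\sqrt{N/M}$, $\hat\lambda_1^\circ$ and $\rho^\circ$ instead.

### 5.2 Separating Continuous Factors from Jumps

Now suppose we observe $X+J$, where the only condition on $J$ is

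$$\mathbb P\big(\|\Delta_jJ\|>x\sqrt N/M\big)\le L/x\qquad\text{for all $j$ and all }x\ge1.\tag{4}$$

This holds if the expected total variation of $J$ over $[s,t]$ is at most $L\sqrt N(t-s)$. It covers pervasive drifts and pervasive jumps of infinite activity in arbitrary directions. Many such jumps are too small to be truncated asset by asset. We instead delete blocks that contribute heavily to the estimated factors.

For each $r=1,\dots,k+1$, start with all blocks and repeat the following at most $q=\lceil\sqrt hB\rceil$ times.

1. Run $r$ steps of local deflation on the retained blocks.
2. If $\mu_r\le hg$, accept the value $r-1$ and stop.
3. Otherwise delete one block, choosing block $b$ with probability $r^{-1}\sum_{i\le r}\|v_{i,b}\|^2$.

Let $\hat K^C$ be the smallest accepted value, or $k$ if none is accepted.

**Theorem 5. Number of continuous factors**

*Suppose Assumption 1 and (4) hold, and $k\ge K$ is fixed. If $\theta_K/g\to\infty$ and $g/(\rho_h+N/(Mh^2))\to\infty$, then $\mathbb P(\hat K^C=K)\to1$.*

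Again, suitable $h$ and $g$ exist whenever $\theta_K/\rho\to\infty$.

## 6 Lower Bounds

In this section $L$ is a sufficiently large constant.

**Theorem 6. Undetectable factors**

*Take $K\ge0$, strengths $\theta_1,\dots,\theta_K$, and an additional strength $\vartheta\le\theta_K$. In each of the following cases there are two sequences of models, one with strengths $(\theta_1,\dots,\theta_K)$ and one with strengths $(\theta_1,\dots,\theta_K,\vartheta)$, for which the total variation distance between the laws of the observations tends to zero.*

1. *$\vartheta/\rho^\circ\to0$, and the models are required to satisfy Assumptions 1 and 2.*
2. *$\alpha\le1/2$ and $\vartheta/\rho\to0$, and the models are required to satisfy Assumption 1.*

Theorems 4 and 6 identify both boundaries. Each term has its own source:

- The constant comes from idiosyncratic correlation.
- The term $\sqrt{N/M}$ is sampling error.
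- The term $N/M$ comes from betas that respond to the product of the factor return and the idiosyncratic return.
- The term $\theta_1M^{-2\alpha}$ comes from movement of the strongest loadings between observations.

The proof obtains the last term from oscillating loadings. The same obstruction occurs with ordinary Brownian betas.

**Proposition 1. A Brownian beta is equivalent to a second factor**

*Let $\alpha=1/2$. There is a one-factor model of strength $\theta_1$, with a Brownian factor and a Brownian beta, whose observations have exactly the same law as those of a two-factor model with strengths $(\theta_1,\theta_1/M)$. Both models have continuous martingale loadings and satisfy Assumptions 1 and 2.*

**Theorem 7. Minimax rate for the loading space**

*Let $K\ge1$ and $\theta_K/\rho\to\infty$. There is $c>0$ such that*

$$\liminf\ \inf_{\hat V}\ \sup\ \mathbb P\big(d^2(\hat V,V_K)\ge c\psi\big)>0,$$

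*where $\psi$ is given by (3) and the supremum is over models with the given strengths that satisfy Assumption 1.*

## 7 Differences to Local Principal Components

Let $w_1,\dots,w_N$ be the coordinate vectors. Consider a two-factor model with $\theta_1=N$ and

$$\Lambda_t=\big(w_1+\tilde W_t/\sqrt N,\ w_2\big).$$

Here $\tilde W$ is a standard Brownian motion in the coordinates $3,\dots,N$. The processes $F$ and $e$ are also standard Brownian motions, and the three are independent.

**Proposition 2. Failure of local PCA**

*Suppose $1\le\theta_2=o(N/\sqrt M)$ and fix $r$. Take any deterministic sequence of windows with at least $r$ increments. The $r$th eigenvector $\hat u_r$ of $YY^\top$ satisfies $w_2^\top\hat u_r\xrightarrow{p}0$. Removing the second factor changes the $r$th eigenvalue only by a factor $1+o_p(1)$.*

For $N=M$, any fixed number of principal components thus misses a factor of strength $o(\sqrt N)$, and so do the ratios of their eigenvalues. Local deflation recovers it as soon as $\theta_2\to\infty$.

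## 8 Conclusion

Moving betas hide weak factors from PCA, but much of the loss can be avoided. Regressing on short blocks while estimating portfolios on a long window attains the minimax rate for the loading space. It also attains the optimal boundary for the number of factors, for $\alpha\le1/2$ in general and for all $\alpha\le1$ under independence.

The results concern rates and consistency. We do not derive limit distributions, study finite-sample tuning, or treat microstructure noise and asynchronous trading. The boundary under feedback remains open when $\alpha>1/2$ and $N/M\to\infty$.

## A Structure of Appendix

Appendix B proves Theorem 1 and the basic probabilistic bounds. Appendix C treats consistency, Appendix D the number of factors, Appendix E the lower bounds and Appendix F local PCA. The constants $c,C>0$ may change between occurrences.

The proofs of Theorems 3 and 4 argue along deterministic sequences, which is justified as follows. Finitely many $O_p$ and $o_p$ bounds hold as deterministic $O$ and $o$ bounds on events of probability arbitrarily close to one. A conclusion that holds for every sequence of outcomes from these events holds uniformly on them. It therefore holds in its $O_p$ or $o_p$ form.

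## B Some Intermediate Results

**Proof of Theorem 1.** The projection $P_b^{m-1}$ has rank at most $m-1$. By the Eckart–Young theorem,

$$m\mu_m\ge\|Q^\top R^{m-1}\|_F^2=\sum_b\|Q^\top Y_b(I-P_b^{m-1})\|_F^2\ge\sum_b\sigma_m^2(Q^\top Y_b).$$

For part 2, each column of $S(I-P)$ lies in the column space of a single block $S_b$. Hence (1) gives

$$\|Q^\perp S(I-P)\|_F\le\varepsilon\|Q^\top S(I-P)\|_F\le\varepsilon\sqrt m\,\|S(I-P)\|.$$

This implies (2). The bound for $u_r$ follows from $u_r=R^{r-1}v_r/\sqrt{\mu_r}$.

For part 3, assume $\mu_{m+1}>0$. Orthonormality gives $\sum_{i\le m+1}\|Q^\top u_i\|^2\le m$, so

$$\|Q^\perp u_i\|\ge(m+1)^{-1/2}\quad\text{for some }i\le m+1.\tag{5}$$

Since $\varepsilon\sqrt m\le\frac12(m+1)^{-1/2}$, part 2 yields $\frac32\eta/\sqrt{\mu_i}\ge\frac12(m+1)^{-1/2}$. Finally, $\mu_{m+1}\le\mu_i$. □

Let $E$ and $\mathbf F$ be the matrices of increments of $e$ and $F$ in the window.

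**Lemma B.1. Residual norm**

*If $\Pi$ is an orthogonal projection of rank at most $p$ that is known at time $t_0$, then $\|\Pi E\|^2=O_p((p+n)/M)$. With jumps as in Remark 1, the bound is multiplied by $h^{-1}\log^2(N+M)$.*

*Proof.* Condition on time $t_0$. For unit vectors $x$ in the range of $\Pi$ and $y\in\mathbb R^n$, the variable $x^\top Ey$ is the terminal value of a continuous martingale with quadratic variation at most $L/M$. Thus $\mathbb P(x^\top Ey>z)\le\exp(-Mz^2/(2L))$. The norm is at most twice the maximum over two $1/4$-nets, which contain at most $9^{p+n}$ pairs. A union bound gives the first claim.

With jumps we use Corollary 1.3 of Tropp (2011). For an $N\times n$ matrix martingale with differences bounded in norm by $a$, the probability that its norm reaches $z$ while both predictable variations have norm at most $s^2$ is at most

$$(N+n)\exp\{-z^2/(2s^2+2az/3)\}.$$

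Stop $e$ at every multiple of $1/(Ml)$, and whenever it has moved by $L$ since the last stop. Add each resulting increment, multiplied by $\Pi$, to its column. The differences are bounded by $2L$. Since paths are càdlàg, the number of stops of the second kind is at most a finite random variable $\nu$ that does not depend on $l$. The two predictable variations are at most $L(n+\nu/l)/M$ and $Lp(1+\nu/l)/M$. Letting $l\to\infty$ gives

$$\|\Pi E\|^2=O_p\Big(\frac{p+n}M\log(N+M)+\log^2(N+M)\Big).$$

Now use $(p+n)/M\ge h$. □

The residuals enter the proofs of Theorems 2 to 5 only through this lemma, which proves Remark 1.

Let $s_b$ be the starting time of block $b$, and write

$$Y=S+D+E,\qquad S_b=\Lambda_{s_b}\Theta^{1/2}\mathbf F_b.$$

Let $S^m$ be the part of $S$ due to the first $m$ factors. Let $Q_m$ be the Gram–Schmidt basis of the first $m$ columns of $\Lambda_{t_0}$.

**Lemma B.2. Systematic component**

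*Under Assumption 1 the following hold.*

1. *$\delta:=\max_b\|\Lambda_{s_b}-\Lambda_{t_0}\|=O_p(h^\alpha)$, and the pair $(S^m,Q_m)$ satisfies (1) with $\varepsilon=O_p(h^\alpha)$.*
2. *$\|\mathbf F\|_F^2=O_p(h)$, $\|S-S^m\|_F^2=O_p(h\theta_{m+1})$ and $\|D\|_F^2=O_p(h\theta_1(k/M)^{2\alpha})$.*
3. *Let $k\ge K\ge1$ be fixed. With probability tending to one, at least $cB$ blocks satisfy $\sigma_K^2(\mathbf F_b)\ge c/M$ and $\sigma_m^2(Q_m^\top S_b)\ge c\,\sigma_K^2(\Lambda_{t_0})\theta_m/M$ for all $m\le K$.*

*Proof.* The singular values of $\Lambda_{t_0}$ are $\asymp_p1$, and the bound on $\delta$ is Markov's inequality. Condition (1) holds with $\varepsilon=\delta/(\sigma_K(\Lambda_{t_0})-\delta)$.

The first two bounds in part 2 follow from $\mathbb E_{j-1}\|\Delta_jF\|^2\le C/M$. A column of $D$ is the integral of $(\Lambda_{s-}-\Lambda_{s_b})\Theta^{1/2}$ against $F$ over one sampling interval. Factors with constant loadings do not contribute to it. By the Itô isometry and the drift bound, its second moment is at most $C\theta_1(k/M)^{2\alpha}/M$.

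For part 3, put $\zeta_j=\sqrt M\Delta_jF$. By the Paley–Zygmund and Markov inequalities, there are $p_0,C>0$ such that, for every predictable unit vector $x$, the event

$$\{|x^\top\zeta_j|\ge1/(2L),\ \|\zeta_j\|\le C\}$$

has conditional probability at least $p_0$. Apply this to the first $K$ increments of a block, each time choosing $x$ orthogonal to the earlier ones. With conditional probability at least $p_0^K$, these $K$ vectors are bounded and their determinant is at least $(2L)^{-K}$ in absolute value. Then $\sigma_K^2(\mathbf F_b)\ge c/M$. The law of large numbers for bounded martingale differences gives $cB$ such blocks. It remains to note that

$$\sigma_m(Q_m^\top S_b)\ge\big(\sigma_K(\Lambda_{t_0})-\delta\big)\sqrt{\theta_m}\,\sigma_K(\mathbf F_b).\qquad\square$$

We also use the following consequence of the Weyl and Minkowski inequalities. For any matrix $G$ defined on any set of blocks,

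$$\Big(\sum_b\sigma_m^2\big(Q_m^\top(S_b+G_b)\big)\Big)^{1/2}\ge\Big(\sum_b\sigma_m^2(Q_m^\top S_b)\Big)^{1/2}-\sqrt m\,\|G\|.\tag{6}$$

## C Estimation of Eigenvalues, Loadings and Factors

**Proof of Theorem 2.** Lemmas B.1 and B.2 give $\|Y-S^m\|^2=O_p(h(\theta_{m+1}+\rho_h))$ for $0\le m\le K$. Theorem 1.3 yields the upper bounds on the eigenvalues. Theorem 1.1, Lemma B.2.3 and (6) with $G=D+E$ yield the lower bounds. Part 2 then follows from Theorem 1.2.

For part 3, note that

$$\big(\sigma_K(\Lambda_{t_0})-\delta\big)\|\Theta^{1/2}\mathbf F(I-P^K)\|_F\le\|Q_K^\top S(I-P^K)\|_F\le\sqrt K\big(\sqrt{\mu_{K+1}}+\|Y-S\|\big).\tag{7}$$

The right side is $O_p(\sqrt{h\rho_h})$, and $\|f_r\|^2\asymp_ph$ by Lemma B.2. □

**Proof of Theorem 3.** Put $\Sigma=c^F_{t_0}$ and $G_b=(B/h)\mathbf F_b\mathbf F_b^\top$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\|G_b-\Sigma\|\le Ck^{-1/2}+o(1)$ uniformly in $b$. Also $\|Y-S\|^2=o_p(h\theta_K)$.

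We now argue along deterministic sequences and regard $b$ as a uniformly distributed index. Pass to a subsequence on which $\Sigma$, $\Lambda_{t_0}^\top\Lambda_{t_0}$ and all ratios $\theta_{r+1}/\theta_r$ converge. Then $G_b$ converges in $L^1(b)$ to a positive definite limit. In particular $\sum_b\sigma_K^2(\mathbf F_b)\ge ch$, so $\mu_r\asymp h\theta_r$ for $r\le K$ as in the previous proof.

The strengths split into maximal groups of equal order. Fix a group $\{l+1,\dots,m\}$ and put $\tau^2=h\theta_m$.

*Step 1: The residual after $l$ steps.* Theorem 1 gives $\|Q_m^\perp R^r\|=o(\tau)$ for $r\ge l$. It also shows that the distance between $\mathrm{span}(u_1,\dots,u_l)$ and $V_l$ vanishes. Since $u_1,\dots,u_l$ are orthogonal to the columns of $R^l$, it follows that $R^l=Q_l^\perp R^l+o(\tau)$.

The argument for (7), applied to $S^l$, gives

$$\sum_{i\le l}\theta_i\|(I-P^l)f_i\|^2=O(\tau^2).\tag{8}$$

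Thus $\|\Theta^{1/2}\mathbf F(I-P^l)\|_F=O(\tau)$, and replacing each $\Lambda_{s_b}$ by $\Lambda_{t_0}$ changes $R^l$ by $o(\tau)$. The projection $Q_l^\perp$ removes the first $l$ columns of $\Lambda_{t_0}$, and the factors after $m$ contribute $o(\tau)$. Therefore

$$Q_m^\top R^l=\sqrt{\theta_m}\,\Gamma\,\mathbf F^*(I-P^l)+o(\tau).$$

Here $\mathbf F^*$ contains rows $l+1,\dots,m$ of $\mathbf F$. The matrix $\Gamma$ is the limit of the corresponding columns of $Q_m^\top Q_l^\perp\Lambda_{t_0}(\Theta/\theta_m)^{1/2}$ and has full column rank.

*Step 2: The blocks have a common covariance.* In probability over $b$, the first $l$ rows of $\sqrt{B/h}\,\mathbf F_b$ are uniformly linearly independent. By (8) they lie within $o(1)$ of the range of $P_b^l$, which has dimension at most $l$. So $P_b^l$ is asymptotically the projection on these rows. Let $\Sigma^*$ be the limiting Schur complement for the factors $l+1,\dots,m$ given the first $l$. Then

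$$\Omega_b:=\frac B{\tau^2}\,Q_m^\top R_b^lR_b^{l\top}Q_m\longrightarrow\Omega:=\Gamma\Sigma^*\Gamma^\top.$$

The convergence holds in $L^1(b)$ because $G_b$ is uniformly integrable. The matrix $\Omega$ has rank $m-l$.

*Step 3: Deflation within the group.* Averaging over $b$ shows that $\mu_{l+1}/\tau^2$ tends to the largest eigenvalue $\omega$ of $\Omega$. Along a further subsequence, $Q_m^\top u_{l+1}$ tends to a corresponding unit eigenvector $x$. Also $u_{l+1}^\top R^l=x^\top Q_m^\top R^l+o(\tau)$.

The next regression therefore replaces $\Omega_b$ by a matrix that tends in probability to

$$\Omega-\frac{\Omega xx^\top\Omega}{x^\top\Omega x}=\Omega-\omega xx^\top.$$

This matrix lies between $0$ and $\Omega_b$, so it also converges in $L^1(b)$. Repeating the argument, $\mu_r/\tau^2$ tends to the $(r-l)$th eigenvalue of $\Omega$ for $l<r\le m$, and $Q_m^\top u_r$ tends to a corresponding unit eigenvector.

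*Step 4: Identification of the limit.* Steps 1 to 3 also apply to the single-block matrix $\Lambda_{t_0}\Theta^{1/2}(h\Sigma)^{1/2}$, with the same $\Omega$. For this matrix the procedure is PCA and returns $h\lambda_r$ and $u_r^*$. Hence $\hat\lambda_r/\lambda_r\to1$. Under the gap condition the relevant eigenvalue of $\Omega$ is simple, so the two limiting eigenvectors agree up to sign. □

## D Estimation of the Number of Factors

**Proof of Theorem 4.** By Theorem 2.1, the ratio at $r=K$ diverges. Every later ratio is at most $1+\hat\lambda_{K+1}/g=1+o_p(1)$. This proves part 1.

For part 2 it suffices to show that $\theta_K/\rho_h^\circ\to\infty$ implies $\hat\lambda_r^\circ\asymp_p\theta_r$ for $r\le K$ and $\hat\lambda_{K+1}^\circ=O_p(\rho_h^\circ)$.

*Step 1: A representation with less noise.* Condition on $(\Lambda,F)$. By Assumption 2, $e$ still satisfies Assumption 1.3 in its own filtration. Let $\Pi$ project on the span of the $2n$ increments of $X-e$ in the two windows. Let $E_1,E_2$ be the residual increments of these windows. Then

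$$Y^\top Z=(\Pi Y)^\top(\Pi Z)+H,\qquad H=E_1^\top(I-\Pi)E_2.$$

Lemma B.1 gives $\|\Pi E_i\|^2=O_p(h)$. The column space of $(I-\Pi)E_1$ has dimension at most $n$ and is known when the second window starts. Lemma B.1 therefore also gives $\|H\|=O_p(\sqrt{(h+N/M)h})$.

Use the singular value decomposition to write $H=H_1^\top H_2$ with $\|H_i\|^2=\|H\|$, and set

$$A=\begin{pmatrix}\Pi Y\\H_1\end{pmatrix},\qquad\tilde A=\begin{pmatrix}\Pi Z\\H_2\end{pmatrix}.$$

Then $Y^\top Z=A^\top\tilde A$. Pad $S$ and $Q_m$ with zero rows. Each of $A$ and $\tilde A$ differs from the matrix $S$ of its window by a matrix of squared norm $O_p(h\rho_h^\circ)$.

Put $\tau_m^2=h\theta_m$ for $m\le K$ and $\tau_{K+1}^2=h\rho_h^\circ$, and argue along deterministic sequences. By Lemma B.2, (2) and (6), both $T=A$ and $T=\tilde A$ satisfy

$$\|Q_m^\perp T(I-P)\|\le o(1)\|T(I-P)\|+C\tau_{m+1}\qquad(0\le m\le K)\tag{9}$$

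for all block-diagonal orthogonal projections $P$, and

$$\sum_b\sigma_m^2(Q_m^\top T_b)\ge c\tau_m^2\qquad(1\le m\le K).\tag{10}$$

*Step 2: Biorthogonality.* We have $C^r=A_r^\top\tilde A_r$, where $A_r$ and $\tilde A_r$ arise by projecting out at most $r$ directions in each block. Put $s_r=\|C^{r-1}\|$. When $s_r>0$, let $p_r$ and $q_r$ be the unit vectors along $A_{r-1}x_r$ and $\tilde A_{r-1}y_r$.

Since $A_{r-1}^\top q_r$ is proportional to $x_r$, we get $A_i^\top q_r=0$ for $i\ge r$. Likewise $\tilde A_i^\top p_r=0$. Hence

$$p_i^\top q_j=0\quad(i\ne j),\qquad p_i^\top q_i\ge\frac{s_i}{\|A_{i-1}\|\,\|\tilde A_{i-1}\|}.$$

We prove by induction on $r=0,\dots,K$ that

$$\|A_r\|+\|\tilde A_r\|=O(\tau_{r+1}),\qquad\text{and}\qquad s_{r+1}\ge c\tau_{r+1}^2\ \text{ if }r<K.$$

Assume both statements for all indices below $r$. For $i\le r$ they give $p_i^\top q_i\ge c$. They also show that $A_{i-1}x_i$ and $\tilde A_{i-1}y_i$ have norms of order $\tau_i$. By (9),

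$$\|Q_m^\perp p_i\|+\|Q_m^\perp q_i\|\le o(1)+C\tau_{m+1}/\tau_i.\tag{11}$$

*Step 3: The upper bound.* For $r=0$ use (9) with $m=0$. For $r\ge1$, suppose that $\|A_r\|/\tau_{r+1}\to\infty$ along a subsequence. Since $\|A_r\|\le\|A_{r-1}\|=O(\tau_r)$, we have $\tau_{r+1}/\tau_r\to0$.

Let $p$ be a leading left singular vector of $A_r$. By (9) and (11), the vectors $p,p_1,\dots,p_r$ lie within $o(1)$ of the $r$-dimensional range of $Q_r$. But $p$ is orthogonal to $q_1,\dots,q_r$, so biorthogonality makes these $r+1$ vectors uniformly linearly independent. This is a contradiction. The same argument applies to $\tilde A_r$.

*Step 4: The lower bound.* Let $r<K$ and suppose that $s_{r+1}=o(\tau_{r+1}^2)$ along a subsequence. On a further subsequence there is $m\in\{r+1,\dots,K\}$ with $\tau_m\asymp\tau_{r+1}$ and $\tau_{m+1}=o(\tau_m)$. We may also assume that, for $i\le r$,

$$\frac{Q_m^\top A_rA_r^\top Q_m}{\tau_m^2}\to\Omega,\qquad\frac{Q_m^\top\tilde A_r\tilde A_r^\top Q_m}{\tau_m^2}\to\tilde\Omega,\qquad Q_m^\top p_i\to\bar p_i,\qquad Q_m^\top q_i\to\bar q_i.$$

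By (9), $Q_m^\perp A_r$ and $Q_m^\perp\tilde A_r$ are $o(\tau_m)$. Hence $\Omega\tilde\Omega=0$, $\Omega\bar q_i=0$ and $\tilde\Omega\bar p_i=0$. By (11), the matrix $(\bar p_i^\top\bar q_j)$ is diagonal and invertible.

For every $m\times(r+1)$ matrix $O$ with orthonormal columns, the Eckart–Young theorem and (10) give $\|O^\top Q_m^\top A_r\|_F^2\ge c\tau_m^2$. So the kernel of $\Omega$ has dimension at most $r$ and equals the span of the $\bar q_i$. Likewise the kernel of $\tilde\Omega$ is the span of the $\bar p_i$.

Since $m>r$, the range of $\tilde\Omega$ contains a nonzero vector. This vector is orthogonal to every $\bar p_i$. Because $\Omega\tilde\Omega=0$, it also lies in the span of the $\bar q_i$. This contradicts invertibility and completes the induction.

Finally, $s_{r+1}\le\|A_r\|\,\|\tilde A_r\|=O(\tau_{r+1}^2)$ for all $r\le K$. □

**Proof of Theorem 5.** Call a block bad if one of its increments satisfies $\|\Delta_jJ\|>\sqrt N/(Mh)$, and good otherwise. By (4) there are $O_p(hB)=o_p(q)$ bad blocks. On the good blocks, the data differ from $S$ by a matrix of squared norm

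$$\eta^2=O_p\big(h\rho_h+N/(Mh)\big)=o_p(hg).$$

The same bound holds on every subset of the good blocks.

Let $r\le K$. Discarding the bad blocks and any $q$ others leaves at least $cB/2$ of the blocks in Lemma B.2.3. By Theorem 1.1 and (6), $\mu_r$ remains at least of order $h\theta_r$ throughout the procedure. Thus $r-1$ is not accepted, with probability tending to one.

Let $r=K+1$, and suppose that $\mu_r>hg$ on the retained blocks. Take $i$ as in (5) with $Q=Q_K$. Split $\sqrt{\mu_i}\,u_i=R^{i-1}v_i$ into the contributions of good and bad blocks. Applying (2) to the good blocks gives

$$r^{-1/2}\le\|Q_K^\perp u_i\|\le\varepsilon\sqrt K+(1+\varepsilon\sqrt K)\frac\eta{\sqrt{hg}}+\Big(\sum_{b\text{ bad}}\|v_{i,b}\|^2\Big)^{1/2}.$$

The first two terms on the right are $o_p(1)$ and do not depend on the retained set. So, on an event of probability tending to one, each deletion removes a bad block with conditional probability at least $1/(4r^2)$. Given the paths of all processes, the expected number of deletions is then at most $4r^2$ times the number of bad blocks. This is $o_p(q)$. By Markov's inequality, $K$ is accepted with probability tending to one. □

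## E Lower Bounds

The base model has $\Lambda=(w_1,\dots,w_K)$ and independent standard Brownian motions $F=W$ and $e$. Put $w=w_{K+1}$ and $N'=N-K$. Define

$$\chi(s)=\sqrt2\sin(2\pi Ms),\qquad\zeta_j=\int_{(j-1)/M}^{j/M}\chi\,dW_1.$$

The $\zeta_j$ are i.i.d. $\mathcal N(0,1/M)$ and independent of the sampled increments of $W$.

**Proof of Theorem 6.** For each $(N,M)$, use the case that corresponds to the largest term of $\rho^\circ$ or $\rho$. The larger model always adds an independent Brownian factor of strength $\vartheta$ to the base model. Denote its standardized increments by $f\sim\mathcal N(0,I_M)$.

*Case 1: $\vartheta\le1$.* Give the new factor the loading $w$. Absorbing it into $e$ gives a $K$-factor model with the same observations.

*Case 2: $\vartheta\le\theta_1M^{-2\alpha}$.* Again use the loading $w$. In the $K$-factor model, replace the first loading by $w_1+\sqrt{\vartheta/\theta_1}\,\chi(s)w$. This satisfies Assumption 1.1 and adds $\sqrt\vartheta\,\zeta_jw$ to the increments. The two laws coincide.

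*Case 3: $N\ge M$ and $\vartheta=o(\sqrt{N/M})$.* We use the standard second moment method. Take a constant loading $\xi/\sqrt{N'}$, where $\xi$ is an independent standard normal vector in the last $N'$ coordinates. Given $f$, the corresponding standardized rows are i.i.d. $\mathcal N(0,I+\kappa ff^\top)$ with $\kappa=\vartheta/N'$.

Condition on $\|f\|^2\le2M$, which changes the law by $o(1)$ in total variation. Let $\tilde f$ be an independent copy. Since $\kappa M\to0$, the second moment of the likelihood ratio against the base model is

$$\mathbb E\big(1-\kappa^2(f^\top\tilde f)^2\big)^{-N'/2}\le\mathbb E\exp\big(N'\kappa^2(f^\top\tilde f)^2\big)\le(1+o(1))\big(1-4\vartheta^2M/N'\big)^{-1/2}\to1.$$

Hence the total variation distance vanishes. Cases 1 to 3 satisfy Assumption 2.

*Case 4: $\alpha\le1/2$ and $\vartheta=o(N/M)$.* We use a recursion of the type found in the feedback code of Schalkwijk and Kailath (1966). Work in the last $N'$ coordinates. Put $z_j=\sqrt M\Delta_je$ and $a_j=f_j\sqrt{\vartheta/N'}$. On the $j$th sampling interval the new factor has loading $\xi_j/\sqrt{N'}$, where $\xi_1$ is an independent standard normal vector and

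$$\xi_{j+1}=\frac{\xi_j-a_jz_j}{\sqrt{1+a_j^2}}.$$

The standardized return is $a_j\xi_j+z_j=:\sqrt{1+a_j^2}\,y_j$. Given $f$, the map $(\xi_j,z_j)\mapsto(\xi_{j+1},y_j)$ is a rotation. By induction, each $\xi_j$ is standard normal, and the $y_j$ are i.i.d. standard normal and independent of $f$.

For the $K$-factor model, draw a copy of $(a_j)$ at time zero. Give the last $N'$ residuals the spot variance $1+\min(a_j^2,1)$ on the $j$th interval. The total variation distance is at most $\sum_j\mathbb P(a_j^2>1)\le M\vartheta/N'\to0$.

It remains to check Assumption 1.1. Its first two bounds hold because $\xi_j$ is standard normal. For the third, write $\xi_{j+1}=\beta\xi_j+m_j$, where

$$\beta=\mathbb E(1+a_j^2)^{-1/2}\ge1-\vartheta/(2N').$$

The $m_j$ are martingale differences with $\mathbb E\|m_j\|^2=N'(1-\beta^2)\le\vartheta$. Put $x=M(t-s)\vartheta/N'$. By Doob's inequality, eventually

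$$\mathbb E\sup_{s\le u\le t}\|\Lambda_u-\Lambda_s\|^2\le8x+x^2/2\le t-s\le(t-s)^{2\alpha}.\qquad\square$$

**Proof of Proposition 1.** Take $F=W$ and $\Lambda_t=w_1+\tilde W_tw_2$, where $W$ and $\tilde W$ are independent scalar Brownian motions. Let $e$ be an independent standard Brownian motion. On the $j$th interval,

$$\int\tilde W\,dW=\tilde W_{(j-1)/M}\,\Delta_jW+\tfrac12\Delta_j\tilde W\,\Delta_jW+A_j/M,$$

where $A_j$ is the standardized Lévy area. Put $\varrho_j^2=M((\Delta_jW)^2+(\Delta_j\tilde W)^2)$. By Lévy's (1951) formula, the characteristic function of $A_j$ given the two increments is

$$\frac{z/2}{\sinh(z/2)}\cdot\exp\Big\{-\frac{\varrho_j^2}2\Big(\frac z2\coth\frac z2-1\Big)\Big\}.$$

The first factor belongs to a logistic law. The second belongs to a centered infinitely divisible law with variance $\varrho_j^2/12$, as follows from $x\coth x-1=\sum_{i\ge1}2x^2/(x^2+\pi^2i^2)$. This factorization is known from the simulation of Lévy areas (Wiktorsson (2001)).

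Generate variables $\ell_j$ and $\ell_j'$ with these two laws by quantile transforms of the $j$th increments of two further independent Brownian motions. On the $j$th interval define

$$F_{2,t}=F_{2,(j-1)/M}+M^{-1/2}\,\mathbb E[\ell_j+\ell_j'-A_j\mid\mathfrak F_t].$$

This is a square integrable martingale in the Brownian filtration $(\mathfrak F_t)$. The vector $\sqrt M(\Delta_jW,\Delta_jF_2)$ is independent of the past and has a fixed nondegenerate law. Give $F_2$ the constant loading $w_2$ and the strength $\theta_1/M$. The resulting loading matrix has $\sigma_2^{-2}\le2+\tilde W_t^2$, so Assumptions 1 and 2 hold.

Adding this factor replaces $A_j$ by $\ell_j+\ell_j'$ in the observations. Their law is unchanged. □

**Proof of Theorem 7.** We treat the three terms of (3) separately.

*Step 1: The nonparametric term.* Put $h_*=(c_0N/(M\theta_K))^{1/(1+2\alpha)}$. In the base model, replace the last loading by

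$$w_K+h_*^\alpha\big(1-|s-t_0|/h_*\big)_+\,\xi.$$

Let $\xi$ range over a $1/2$-separated subset of the unit ball in the last $N'$ coordinates, with at least $2^{N'}$ elements. Assumption 1 holds, and the spaces $V_K$ are $ch_*^\alpha$-separated. Even if $F$ is observed, the pairwise Kullback–Leibler divergences are at most $4M\theta_Kh_*^{1+2\alpha}=4c_0N$. For small $c_0$, Fano's lemma (Tsybakov (2009)) gives the lower bound $ch_*^{2\alpha}$.

*Step 2: The term $1/\theta_K$.* Use the last loading $w_K\pm\theta_K^{-1/2}w$ and the residual $e\mp wW_K$. Both signs give the same observations. The squared distance between the two loading spaces is of order $1/\theta_K$.

*Step 3: The term containing $\theta_1$.* For $K=1$ this term is dominated by the first. For $K\ge2$, put $a=\sqrt{\theta_1}M^{-\alpha}$ and $F_K=W_K+\int\chi\,dW_1$. Use the first and last loadings

$$w_1\pm M^{-\alpha}\chi(s)w,\qquad w_K\mp\frac a{2\sqrt{\theta_K}}\,w.$$

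The systematic increment in direction $w$ is $\pm(a/2)(\zeta_j-\Delta_jW_K)$. It is symmetric and independent of the factor increments, which involve only the sum $\zeta_j+\Delta_jW_K$. Both signs therefore give the same law. Since $\chi(t_0)=0$, the squared distance between the loading spaces is of order $a^2/\theta_K$. □

## F Local Principal Components

**Proof of Proposition 2.** Given $F$, the rows $3,\dots,N$ of $Y$ are i.i.d. centered normal with covariance $\Gamma\succeq M^{-1}I+\Gamma'$. Here $\Gamma'$ is the conditional covariance of the increments of $\int(\tilde W_s-\tilde W_{t_0})\,dF_1$ for a scalar Brownian motion $\tilde W$. Projecting these rows on the leading $r$ eigenvectors of $\Gamma$ gives

$$\sigma_r^2(Y)\ge(1-o_p(1))\,N\sigma_r(\Gamma).$$

If $n\le\sqrt M$, then $\sigma_r(\Gamma)\ge1/M\ge h/\sqrt M$.

Otherwise $n\to\infty$. By Brownian scaling, $\Gamma'$ has the law of $h^2\Gamma_n$, where $\Gamma_n$ is the same matrix for $n$ increments on $[0,1]$. On that grid take $x_j=p(j/n)\Delta_jF_1$, where $p\neq0$ is a polynomial of degree below $r$. Then $\|x\|^2\xrightarrow{p}\int_0^1p^2$ and

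$$\sum_jx_j\int_{(j-1)/n}^{j/n}\tilde W\,dF_1\longrightarrow\int_0^1p\,\tilde W\,ds\quad\text{in }L^2.$$

So $x^\top\Gamma_nx$ converges in probability to the variance of the limit, which is a positive definite quadratic form in $p$. The Courant–Fischer theorem gives $\sigma_r(\Gamma)\ge ch^2\ge ch/\sqrt M$ with probability tending to one.

In both cases, $\sigma_r^2(Y)\ge chN/\sqrt M$ with probability tending to one. The first claim follows from

$$(w_2^\top\hat u_r)^2\,\sigma_r^2(Y)\le\|w_2^\top Y\|^2=O_p(h\theta_2).$$

Removing the second factor changes $Y$ by a matrix of norm $O_p(\sqrt{h\theta_2})=o_p(\sigma_r(Y))$. Weyl's inequality gives the second claim. □
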